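# Determination of full-rank vector mappings by their subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subdifferential of a mapping with values in an ordered space, in the sense of Bao and Mordukhovich, pools the subgradients produced by all positive multipliers of norm one. We ask whether it determines a single-valued mapping up to a constant and a linear symmetry $T$ of the set of multipliers. For finite-dimensional image spaces we obtain exact criteria. The inclusion $\partial g\subset\partial f$ on a connected open set, with $g$ continuous, forces $g=Tf+c$ for all $C^1$ submersions $f$ if and only if no proper linear projection maps the set of multipliers into itself. In such spaces the conclusion is stable under small errors if and only if the symmetry group is finite. For solid cones, it extends to all nonsmooth convex mappings of full rank in finitely many variables if and only if this group contains no reflection. For infinite-dimensional image spaces with a normal cone and Fréchet smooth primal and dual norms, equality of either the normal or the mixed subdifferentials determines $C^1$ submersions, while inclusion need not.

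*Keywords:* variational analysis, vector optimization, normal and mixed subdifferentials, integration of subdifferentials, ordering cones, rigidity

*MSC 2020:* 49J52, 49J53, 90C29, 46B04

## 1. Introduction

This paper is about the information carried by *subdifferentials of mappings with values in ordered spaces*. Let a Banach space $Z$ be ordered by a closed, convex and pointed cone $\Theta$. Denote by $\Theta^+\subset Z^*$ the cone of functionals that are nonnegative on $\Theta$, and put

$$K:=\{z^*\in\Theta^+:\ \|z^*\|=1\}. \tag{1.1}$$

Bao and Mordukhovich [3], [4] associate with a mapping $f\colon X\to Z$ its *normal* and *mixed subdifferentials*. These subsets of $X^*$ are obtained by evaluating a coderivative of the epigraph at every $z^*\in K$ and taking the union. The Palais–Smale conditions and the multiplier rules of [4] for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad 0\in G(x)+Q(x),\quad x\in\Omega, \tag{1.2}$$

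are expressed through the normal subdifferential of the cost. For $f\in C^1$ both constructions reduce to

$$\partial f(x)=\nabla f(x)^*K. \tag{1.3}$$

Unlike a derivative or a coderivative, the set (1.3) does not show which multiplier produces which subgradient. Call a linear automorphism $T$ of $Z$ a *symmetry* if $T^*K=K$. Then $f$ and $Tf+c$ have the same subdifferential. This ambiguity is harmless, since $T\Theta=\Theta$ and the solutions of (1.2) do not change. Our question is whether anything else is lost.

For real-valued functions this is the classical problem of *subdifferential determination*. Moreau [13] and Rockafellar [17] showed that a proper lower semicontinuous convex function is determined by its subdifferential up to a constant. Wider classes were treated by Poliquin [14], Thibault and Zagrodny [19], and Lassonde [10], among others. By [19], only one of the two functions has to be convex, the inclusion $\partial g\subset\partial f$ suffices, and an error $\varepsilon$ in this inclusion makes $g-f$ Lipschitz with constant $\varepsilon$. Calculus for the vector subdifferentials has been developed further by Mordukhovich and Nguyen [12], but we know of no determination result for them.

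Our main goal is to find the ordered spaces in which these scalar results survive for mappings of full rank. Call a finite-dimensional space $Z$ *reduced* if the identity is the only linear projection $P$ with $P^*K\subset K$. Every smooth norm has this property, whatever the cone. For continuous $g$ on a connected open set, we prove the following.

- If $\dim Z<\infty$, the inclusion $\partial g\subset\partial f$ implies $g=Tf+c$ for all $C^1$ submersions $f$ exactly when $Z$ is *reduced* (Theorem 3.4).
- In a reduced space, this implication is stable under small errors in the multipliers exactly when the symmetry group is *finite* (Theorem 4.2).
- In a reduced space with a solid cone, it holds for all nonsmooth $\Theta$-convex mappings of full rank in finitely many variables exactly when no symmetry is a *reflection* (Theorems 4.3 and 4.4).

The last two criteria are independent. With Euclidean norms, the Pareto cone gives stability but fails the convex theorem, while the cone of positive semidefinite matrices of order at least three does the opposite.

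In finite dimensions, the points of differentiability yield only the relation $\nabla g(x)=T(x)\nabla f(x)$, with $T(x)$ in a compact group. Such relations have many solutions obtained by folding [7], and Reshetnyak's rigidity theorem [15] needs a fixed orientation, which is not available here. Folds must therefore be excluded by the subgradients on the remaining null set, using positive multipliers only. We do this by lifting line segments and deducing semiconcavity. That device is familiar from the theory of eikonal equations [6] and submetries [5].

Section 2 collects the tools and reduces the case of a submersion to that of the identity. Section 3 treats smooth mappings with finite-dimensional images, and Section 4 deals with stability and convex mappings. Section 5 concerns infinite-dimensional images, for which the two subdifferentials of [4] may differ. We show that equality of either one determines $C^1$ submersions, provided that the cone is normal and the norms of $Z$ and $Z^*$ are Fréchet smooth.

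As to notation, $\mathbb B$ and $\mathbb B^*$ are the closed unit balls of a space and of its dual, and $B(x,r)$ is an open ball. A *domain* is a nonempty connected open set. A $C^1$ mapping is a *submersion* if its derivative is surjective at every point. For $g\colon U\to Z$ and $z^*\in Z^*$ we write $g_{z^*}:=\langle z^*,g\rangle$. All mappings whose subdifferentials are considered are single-valued.

## 2. Tools of generalized differentiation

Throughout, $X$ and $Z$ are Asplund spaces, and $\Theta\ne\{0\}$ is a closed, convex and pointed cone in $Z$. We assume that $\Theta$ is *normal*, that is, $Z^*=\Theta^+-\Theta^+$. This is automatic if $\dim Z<\infty$, since then $\operatorname{int}\Theta^+\neq\emptyset$. By the uniform boundedness principle there is $\gamma>0$ with

$$\|z\|\le\gamma\sup_{z^*\in K}|\langle z^*,z\rangle|\quad\text{for all } z\in Z. \tag{2.1}$$

The group of symmetries is denoted by $\mathcal G$.

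Let $\varphi$ be a continuous real function on an open subset of an Asplund space. We call $x^*$ an *$\varepsilon$-subgradient* of $\varphi$ at $x$ if

$$\varphi(u)\ge\varphi(x)+\langle x^*,u-x\rangle-\varepsilon\|u-x\|+o(\|u-x\|).$$

For $\varepsilon=0$ these form the *Fréchet subdifferential* $\hat\partial\varphi(x)$. The *limiting subdifferential* $\partial\varphi(x)$ consists of the weak$^*$ limits of sequences $x_k^*\in\hat\partial\varphi(x_k)$ with $x_k\to x$. It is nonempty if $\varphi$ is locally Lipschitz [11, Corollary 2.25]. We use three standard facts.

**(A)** For every $\eta>0$, an $\varepsilon$-subgradient at $x$ lies within $\varepsilon+\eta$ of a Fréchet subgradient at some point of $B(x,\eta)$. This follows from the fuzzy sum rule [11, Theorem 2.33].

**(B)** If all Fréchet subgradients of $\varphi$ on an open convex set lie in $C$, then $\varphi(u)-\varphi(x)\le\sup_{x^*\in C}\langle x^*,u-x\rangle$ on that set. This follows from the approximate mean value theorem [11, Theorem 3.49].

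**(C)** If $\varphi$ is defined on $x+r\mathbb B$ and all its Fréchet subgradients there have norm at least one, then $\inf_{x+r\mathbb B}\varphi\le\varphi(x)-r$. Otherwise Ekeland's principle would give an interior point at which $0$ is an $\varepsilon$-subgradient with $\varepsilon<1$, contrary to (A).

Now let $g\colon U\to Z$ be continuous on an open set $U\subset X$, and put $\operatorname{epi}g:=\{(x,z): x\in U,\ z\in g(x)+\Theta\}$. We recall [4, Definition 2.1] in this case, writing $\hat N$ for the Fréchet normal cone. The *normal subdifferential* $\partial_Ng(x)$ consists of the weak$^*$ limits of sequences $x_k^*$ such that

$$(x_k^*,-z_k^*)\in\hat N((x_k,z_k);\operatorname{epi}g),\qquad (x_k,z_k)\to(x,g(x)),\qquad z_k^*\xrightarrow{w^*}z^*\in K.$$

The *mixed subdifferential* $\partial_Mg(x)$ is obtained by requiring that $z_k^*\to z^*$ in norm. We write $\partial g(x)$ when the two coincide, as they do for $\dim Z<\infty$.

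**Lemma 2.1** (scalarization). *Let $g\colon U\to Z$ be continuous.*

(a) *One has $\partial g_{z^*}(x)\subset\partial_Mg(x)\subset\partial_Ng(x)$ for all $z^*\in K$. If $\partial_Mg$ is bounded by $L$ on an open convex set, then $g_{z^*}$ is $L$-Lipschitz there for each $z^*\in K$, and $g$ is $\gamma L$-Lipschitz.*

(b) *If $g$ is locally Lipschitz, then $\partial_Mg(x)=\bigcup_{z^*\in K}\partial g_{z^*}(x)$. Moreover, $\partial_Ng(x)$ consists of the weak$^*$ limits of sequences $x_k^*\in\hat\partial g_{z_k^*}(x_k)$ with $x_k\to x$, $z_k^*\in\Theta^+$ and $z_k^*\xrightarrow{w^*}z^*\in K$.*

*Proof.* If $z^*\in\Theta^+$ and $x^*\in\hat\partial g_{z^*}(x)$, then $(x^*,-z^*)$ is a Fréchet normal to $\operatorname{epi}g$ at $(x,g(x))$. Together with (B) and (2.1), this gives (a).

Conversely, let $g$ be locally Lipschitz, and let $(x^*,-z^*)$ be a Fréchet normal at $(x,g(x)+\theta)$ with $\theta\in\Theta$. Testing with the points $(x,g(x)+\theta+\theta')$, $\theta'\in\Theta$, gives $z^*\in\Theta^+$. Testing with $(u,g(u)+\theta)$ gives $x^*\in\hat\partial g_{z^*}(x)$. This proves the description of $\partial_Ng$. If $z_k^*\to z^*$ in norm, then Fréchet subgradients of $g_{z_k^*}$ near $x$ are $\varepsilon_k$-subgradients of $g_{z^*}$ with $\varepsilon_k\to0$. Hence (A) yields the formula for $\partial_Mg$. $\square$

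The next lemma replaces a submersion by the identity. The kernel of the derivative need not be complemented.

**Lemma 2.2** (factorization through a submersion). *Let $f\colon U\to Z$ be a $C^1$ submersion, let $C\subset Z^*$ be bounded, and let $g\colon U\to Z$ be continuous with $\partial_Mg(x)\subset\nabla f(x)^*C$ on $U$. Then every $\bar x\in U$ is the center of an open ball $W$ on which $g=h\circ f$, where $h$ is locally Lipschitz on the domain $f(W)$. For $x\in W$ one has*

$$\partial_Mg(x)=\nabla f(x)^*\partial_Mh(f(x)),\qquad \partial_Ng(x)=\nabla f(x)^*\partial_Nh(f(x)). \tag{2.2}$$

*In particular, $\partial_Mh\subset C$ on $f(W)$.*

*Proof.* Choose $r,\sigma>0$ so that $g$ is Lipschitz on $B(\bar x,3r)$ and

$$\nabla f(u)\mathbb B\supset\sigma\mathbb B,\qquad\|\nabla f(u)-\nabla f(u')\|\le\sigma/4\quad\text{for } u,u'\in B(\bar x,3r).$$

Put $W:=B(\bar x,r)$. Suppose that $x,x'\in W$ satisfy $f(x)=f(x')$ and $g(x)\ne g(x')$. After interchanging the points if necessary, we have $g_{z^*}(x)<g_{z^*}(x')$ for some $z^*\in K$. Take $\alpha>0$ so small that $\psi:=g_{z^*}+\alpha\|\cdot-x'\|$ satisfies $\psi(x)<\psi(x')$. Ekeland's principle on

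$$S:=\{u:\ f(u)=f(x'),\ \|u-x'\|\le\|x-x'\|\}$$

gives $u\in S\setminus\{x'\}$ that minimizes $\psi+\frac\alpha4\|\cdot-u\|$ over $S$.

Let $\delta:=\|x'-u\|$. Since $f(u)=f(x')$, we have $\|\nabla f(u)(x'-u)\|\le\sigma\delta/4$. Hence there is $v\in\ker\nabla f(u)$ with $\|v-(x'-u)\|\le\delta/4$. Lyusternik's theorem provides points $u_t=u+tv+o(t)$ with $f(u_t)=f(u)$. They satisfy $\|u_t-x'\|\le(1-\frac34t)\delta+o(t)$, so $u_t\in S$ for small $t>0$. By (B), the assumed inclusion and $\nabla f(u)v=0$, we also have $g_{z^*}(u_t)\le g_{z^*}(u)+o(t)$. Therefore

$$\psi(u_t)+\tfrac\alpha4\|u_t-u\|-\psi(u)\le\big(-\tfrac34+\tfrac5{16}\big)\alpha\delta t+o(t)<0,$$

a contradiction. Thus $g=h\circ f$ on $W$ for some mapping $h$.

By the Lyusternik–Graves theorem $f$ is metrically regular, so $f(W)$ is open and $h$ is locally Lipschitz. The chain rule for submersions ([11, Corollary 1.15] applied to epigraphs) gives $\hat\partial g_{z^*}(x)=\nabla f(x)^*\hat\partial h_{z^*}(f(x))$ for all $z^*$. The mapping $f$ is open, and $\nabla f(\cdot)^*$ is norm continuous and uniformly bounded below on $W$. We may therefore pass to the limit in Lemma 2.1(b) and obtain (2.2). $\square$

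## 3. Determination of smooth mappings

In this section and the next, $\dim Z<\infty$. If $P$ is a projection with $P^*K\subset K$, then $\partial(Pf)\subset\partial f$ for every smooth $f$. We show that this is the only obstruction to the determination of submersions.

**Definition 3.1** (reduced spaces). The ordered normed space $Z$ is *reduced* if the identity is the only linear projection $P\colon Z\to Z$ with $P^*K\subset K$.

**Lemma 3.2** (symmetries of reduced spaces). *If $Z$ is reduced, then every linear $T$ with $T^*K\subset K$ is a symmetry, and $\mathcal G$ is compact. The space $Z$ is reduced whenever its norm is smooth. So is $\mathbb R^m$ with the cone $\mathbb R^m_+$ and the $\ell^1$ norm.*

*Proof.* Since $K$ is compact and spans $Z^*$, the operators with $T^*K\subset K$ form a compact semigroup $\mathcal S$. For $T\in\mathcal S$, the closure of $\{T^k:k\ge1\}$ is a compact semigroup and so contains an idempotent. If $Z$ is reduced, this means that $T^{k_i}\to I$ for some $k_i\ge1$. Then $T^{-1}=\lim T^{k_i-1}\in\mathcal S$, and hence $\mathcal S=\mathcal G$.

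If $P\in\mathcal S$, then $\|z^*\|=\|P^*z^*\|$ on $\Theta^+$. Thus the dual norm is constant on all segments in $\Theta^+$ parallel to $\ker P^*$. For a strictly convex dual norm, and for the maximum norm on $\mathbb R^m_+$, this forces $\ker P^*=\{0\}$. $\square$

For a reduced space we fix a $\mathcal G$-invariant inner product $(\cdot,\cdot)$ on $Z$, with norm $|\cdot|$. The following elementary fact is used twice.

**(D)** A locally bi-Lipschitz mapping $h$ of an open subset of $Z$ into $Z$ with $\nabla h\in\mathcal G$ almost everywhere is locally affine. Indeed, $h$ is open by invariance of domain. Both $h$ and its local inverses are locally nonexpansive for $|\cdot|$, so $h$ is locally a Euclidean isometry.

**Lemma 3.3** (rigidity of the identity). *Let $Z$ be reduced, let $V\subset Z$ be a domain, and let $h\colon V\to Z$ be continuous with $\partial h(z)\subset K$ for all $z\in V$. Then $h(z)=Tz+c$ for some $T\in\mathcal G$ and $c\in Z$.*

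*Proof.* By Lemma 2.1, $h$ is locally Lipschitz, and $h_{w^*}$ is $\|w^*\|$-Lipschitz on convex subsets of $V$ for every $w^*\in\Theta^+$. By Lemma 3.2, $\nabla h(z)\in\mathcal G$ at every point of differentiability. It suffices to prove that $h$ is affine on each ball $B=B(\bar z,r)$ with $B(\bar z,2r)\subset V$.

*Step 1: a set of test directions.* Let $J\subset Z$ be the set of derivatives of the dual norm at those points of $K\cap\operatorname{int}\Theta^+$ where it is differentiable. Adjoints of symmetries preserve $\Theta^+$ and the norm on it, so $J$ is $\mathcal G$-invariant. We claim that

$$T\in\mathcal G\ \text{ and }\ Tj=j\ \text{ for all } j\in J\quad\Longrightarrow\quad T=I. \tag{3.1}$$

The symmetries that fix $J$ pointwise form a compact group $\mathcal G_0$. Its Haar average $P$ is a projection with $P^*\Theta^+\subset\Theta^+$, and $z^*-P^*z^*\in J^\perp$ for every $z^*$. The derivative of the dual norm belongs to $J$ almost everywhere on $\Theta^+$. Hence this norm is constant on segments in $\Theta^+$ parallel to $J^\perp$, and so $P^*K\subset K$. Thus $P=I$. Since $TP=P$ for $T\in\mathcal G_0$, we obtain (3.1).

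*Step 2: lifting of segments.* Let $z\in B$, and let $j\in J$ be the derivative of the dual norm at $z^*\in K\cap\operatorname{int}\Theta^+$. All Fréchet subgradients of $h_{z^*}$ have norm one. By (C) and compactness there is $d\in\mathbb B$ with $h_{z^*}(z-rd)\le h_{z^*}(z)-r$. Since $h_{z^*}$ is $1$-Lipschitz, it follows that $h_{z^*}(z-td)=h_{z^*}(z)-t$ for $0<t\le r$.

The vector $v:=(h(z)-h(z-td))/t$ thus satisfies $\langle w^*,v\rangle\le\|w^*\|$ on $\Theta^+$, with equality at the interior point $z^*$. Differentiating at $z^*$ gives $v=j$. Hence

$$h(z-td)=h(z)-tj\quad\text{for } 0\le t\le r. \tag{3.2}$$

If $h$ is differentiable at $z$, then $\nabla h(z)d=j$, and so $|d|=|j|$.

*Step 3: semiconcavity.* For $a\in Z$ put $\psi_a:=(a,h)$. This function is $|a|$-Lipschitz for $|\cdot|$ on $B(\bar z,2r)$, and its Euclidean gradient equals $\nabla h(z)^{-1}a$ almost everywhere. Let $h$ be differentiable at $z\in B$, and put $y:=z-rd$ with $d$ from (3.2). For all $u\in B$,

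$$\psi_j(u)\le\psi_j(y)+|j|\,|u-y|\le\psi_j(y)+\frac{r|j|^2}{2}+\frac{|u-y|^2}{2r},$$

with equalities at $u=z$. Thus the continuous function $\psi_j-|\cdot|^2/(2r)$ is touched by an affine majorant at each point of a dense subset of $B$. It is therefore concave on $B$.

*Step 4: semiconvexity.* Let $\bar j$ be the Haar average of $Tj$ over $T\in\mathcal G$. It is fixed by $\mathcal G$, so $\psi_{\bar j}$ has constant gradient and is affine. The Haar measure has full support, so $\bar j$ lies in the relative interior of the convex hull of the orbit $\mathcal Gj\subset J$. Hence $\bar j$ is a finite convex combination $\alpha j+\sum_i\alpha_ij_i$ with $\alpha>0$ and $j_i\in J$. By Step 3, the function

$$\alpha\psi_j=\psi_{\bar j}-\sum_i\alpha_i\psi_{j_i}$$

becomes convex after the addition of a quadratic. Being both semiconcave and semiconvex, $\psi_j$ is of class $C^1$ on $B$; see [6, Section 3.3].

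Choose a basis $b_1,\dots,b_k\in J$ of $\operatorname{span}J$. By (3.1), the mapping $T\mapsto(T^{-1}b_i)_{i\le k}$ is a homeomorphism of $\mathcal G$ onto a compact set. Since the gradients of the functions $\psi_{b_i}$ are continuous, $\nabla h$ agrees almost everywhere with a continuous $\mathcal G$-valued mapping. Thus $h$ is a local $C^1$ diffeomorphism on $B$, and (D) completes the proof. $\square$

**Theorem 3.4** (determination of submersions). *For $\dim Z<\infty$ the following are equivalent:*

(a) *$Z$ is reduced.*

(b) *Whenever $U$ is a domain in an Asplund space, $f\colon U\to Z$ is a $C^1$ submersion, and $g\colon U\to Z$ is continuous with $\partial g(x)\subset\partial f(x)$ on $U$, one has $g=Tf+c$ for some $T\in\mathcal G$ and $c\in Z$.*

*Proof.* Under (a), Lemmas 2.2 and 3.3 give $g=Tf+c$ near each point. Since $f$ is open, the pair $(T,c)$ is unique. It is therefore locally constant, and hence constant on $U$. If (a) fails because of a projection $P\ne I$, then $f=I$ and $g=P$ violate (b). $\square$

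A submersion has no Pareto critical points. The next consequence allows them.

**Corollary 3.5** (determination of optimal solutions). *Let $Z$ be reduced, and let $f,g\colon U\to Z$ be continuous on an open set $U\subset X$. Suppose that, on some dense domain $U'\subset U$, the mapping $f$ is a $C^1$ submersion and $\partial g\subset\partial f$. Then $g=Tf+c$ on $U$ with $T\in\mathcal G$. Consequently, $f$ and $g$ have the same Pareto minimizers over every subset of $U$, and the same weak minimizers if $\operatorname{int}\Theta\ne\emptyset$.*

*Proof.* Apply Theorem 3.4 on $U'$, extend the identity by continuity, and use $T\Theta=\Theta$. $\square$

For $n>\dim Z$, a generic $C^\infty$ mapping on a domain of $\mathbb R^n$ has such a set $U'$. Indeed, by Thom's transversality theorem its singular set is a finite union of submanifolds of codimension at least two.

**Remark 3.6** (role of the assumptions). The following examples have *equal* subdifferentials.

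- *The norm.* Let $Z=\mathbb R^2$ with the cone $\mathbb R^2_+$ and the maximum norm, so that $K$ is the unit simplex. The fold $g(z)=(\min\{z_1,z_2\},\max\{z_1,z_2\})$ satisfies $\partial g(z)=K$ everywhere, as does the identity.
- *The rank.* Let $Z=\mathbb R^3$ be Euclidean with $\Theta=\{z: z_1\ge(z_2^2+z_3^2)^{1/2}\}$. The mappings $f(s,t)=(s+t^2,t,0)$ and $g(s,t)=(s+t^2,\sin t,\cos t)$ have rank two everywhere. Their derivatives differ at each point by a rotation about the axis of $\Theta$, so $\partial f=\partial g$. The range of $f$ lies in a plane and that of $g$ does not.

## 4. Stability and determination of convex mappings

We now consider the two further features of the scalar theory: errors in the inclusion, and nonsmooth convex $f$. Both rest on an approximate form of Lemma 3.3.

**Lemma 4.1** (approximate rigidity). *Let $Z$ be reduced. For every $\delta>0$ there is $\varepsilon>0$ with the following property. If $h\colon B(z,2r)\to Z$ is continuous and $\partial h\subset K+\varepsilon\mathbb B^*$, then some $T\in\mathcal G$ satisfies*

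$$\|h(u)-h(z)-T(u-z)\|\le\delta r\quad\text{whenever }\|u-z\|\le r. \tag{4.1}$$

*In particular, there is $\varepsilon_0>0$ such that every continuous $h$ with $\partial h\subset K+\varepsilon_0\mathbb B^*$ on an open subset of $Z$ is locally bi-Lipschitz.*

*Proof.* By rescaling, assume that $z=0$, $h(0)=0$ and $r=1$. If the assertion fails, there are counterexamples $h_k$ with $\varepsilon_k\to0$. They are equi-Lipschitz, so a subsequence converges locally uniformly to some $h$.

A Fréchet subgradient of $h_{z^*}$ is the derivative of a $C^1$ function $\varphi$ that touches $h_{z^*}$ strictly from below [18, Proposition 8.5]. Minimizing $(h_k)_{z^*}-\varphi$ nearby shows that it is a limit of Fréchet subgradients of $(h_k)_{z^*}$. Hence $\partial h\subset K$. By Lemma 3.3, $h$ is the restriction of a symmetry, which contradicts the choice of $h_k$.

For the last assertion, take $\delta<\min_{T\in\mathcal G}\|T^{-1}\|^{-1}$ and use (4.1) with $r=\|u-z\|$. $\square$

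Below, $\operatorname{lip}$ denotes the local Lipschitz modulus. The counterexample in the next proof is a slow rotation of the kind known from John's work [9].

**Theorem 4.2** (stable determination). *For a reduced space $Z$ the following are equivalent:*

(a) *$\mathcal G$ is finite.*

(b) *For every $\delta>0$ there is $\varepsilon>0$ with the following property. If $f\colon U\to Z$ is a $C^1$ submersion on a domain of an Asplund space and $g\colon U\to Z$ is continuous with*

$$\partial g(x)\subset\partial f(x)+\varepsilon\nabla f(x)^*\mathbb B^*\quad\text{for all }x\in U, \tag{4.2}$$

*then a single $T\in\mathcal G$ satisfies $\operatorname{lip}(g-Tf)(x)\le\delta\|\nabla f(x)\|$ for all $x\in U$.*

*Proof.* Assume (a). We may take $\delta$ so small that distinct symmetries are more than $2\delta$ apart, and we choose $\varepsilon$ by Lemma 4.1. By Lemma 2.2, locally $g=h\circ f$, where $\partial h\subset K+\varepsilon\mathbb B^*$ on a domain $V$.

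The pairs $(z,r)$ with $0<2r<\operatorname{dist}(z,Z\setminus V)$ form a connected set. The rescaled mapping $v\mapsto(h(z+rv)-h(z))/r$, as an element of $C(\mathbb B;Z)$, depends continuously on $(z,r)$. It lies within $\delta$ of exactly one symmetry $T$, so $T$ does not depend on $(z,r)$. Hence, for all $x,x'$ near a given point,

$$\|(g-Tf)(x)-(g-Tf)(x')\|\le\delta\|f(x)-f(x')\|.$$

Since $f$ is open, at most one symmetry has this property near that point. Thus $T$ is the same throughout $U$, and (b) follows.

If $\mathcal G$ is infinite, it is a compact Lie group of positive dimension. It then contains a one-parameter group $e^{sA}$ with $e^A\ne I$. Given $\eta>0$, choose a smooth function $\chi$ on $[0,\infty)$ that equals $0$ near $0$, equals $1$ near infinity, and satisfies $|t\chi'(t)|\le\eta$. Put $f=I$ and $g(z):=e^{\chi(|z|)A}z$. The derivative of $g$ is uniformly within $O(\eta)$ of $\mathcal G$, so (4.2) holds with $\varepsilon=O(\eta)$. However, $g=I$ near the origin and $g=e^A$ near infinity. Thus (b) fails for $\delta<\|e^A-I\|/2$. $\square$

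Let $U$ be a domain in the Euclidean space $\mathbb R^n$. A mapping $f\colon U\to Z$ is *(locally) $\Theta$-convex* if $f_{z^*}$ is (locally) convex for every $z^*\in K$. Such a mapping is locally Lipschitz and directionally differentiable. Denote by $\mathcal Jf(x)$ the set of limits of derivatives $\nabla f(x_k)$ as $x_k\to x$. We say that $f$ has *full rank* if all elements of $\mathcal Jf(x)$ are surjective for every $x\in U$. A *reflection* is a linear involution whose fixed points form a hyperplane.

**Theorem 4.3** (determination of convex mappings). *Let $Z$ be reduced, let $f\colon U\to Z$ be locally $\Theta$-convex and of full rank on a domain $U\subset\mathbb R^n$, and let $g\colon U\to Z$ be continuous with $\partial g\subset\partial f$ on $U$. Assume one of the following:*

(a) *$\mathcal G$ contains no reflection;*

(b) *both $f$ and $g$ are metrically regular around every point of $U$.*

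*Then $g=Tf+c$ for some $T\in\mathcal G$ and $c\in Z$.*

*Proof.* By Lemma 2.1, $g$ is locally Lipschitz. Where $f$ and $g$ are both differentiable, convexity gives $\nabla g(x)^*K\subset\nabla f(x)^*K$. Since $K$ spans $Z^*$ and $\nabla f(x)^*$ is injective, Lemma 3.2 yields

$$\nabla g(x)=T(x)\nabla f(x)\quad\text{with }T(x)\in\mathcal G\text{ for almost every }x. \tag{4.3}$$

Choose $z_0^*$ with $z_0^*-K\subset\Theta^+$, and put $\varphi:=f_{z_0^*}$ and $\omega(x):=\operatorname{diam}\partial\varphi(x)$. For $z^*\in K$, both $f_{z^*}$ and $\varphi-f_{z^*}$ are locally convex. Therefore

$$\text{a translate of }\partial f_{z^*}(x)\text{ is contained in }\partial\varphi(x). \tag{4.4}$$

By (2.1), this implies $\operatorname{diam}\mathcal Jf(x)\le\gamma\omega(x)$.

Let $U_0$ be the open set of points near which $g=Tf+c$ for some $(T,c)\in\mathcal G\times Z$. By full rank, this pair is unique and locally constant on $U_0$.

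*Step 1: small kinks.* We show that for each compact $M\subset U$ there is $\eta>0$ such that

$$\bar x\in M\ \text{ and }\ \omega(\bar x)<\eta\quad\Longrightarrow\quad\bar x\in U_0. \tag{4.5}$$

The operators in $\mathcal Jf(x)$, $x\in M$, form a compact set of surjections. They therefore have right inverses with norms bounded by some $\kappa$. Choose $\eta$ so that $\beta:=2\gamma\eta$ satisfies $3\kappa\beta\le\min\{1,\varepsilon_0\}$.

Let $\bar x$ be as in (4.5). Take $A\in\mathcal Jf(\bar x)$ and a right inverse $S$ with $\|S\|\le\kappa$. Near $\bar x$ the mapping $f-A$ is $\beta$-Lipschitz. Hence $\Psi:=I+S\circ(f-A)$ is a bi-Lipschitz homeomorphism between neighborhoods of $\bar x$ and $\Psi(\bar x)$, and $A\Psi=f$. By (4.3), the derivative of $g\circ\Psi^{-1}$ belongs to $\mathcal GA$ almost everywhere. On a ball, this mapping is thus constant along $\ker A$. It follows that $g=h\circ f$ near $\bar x$, where $h$ is Lipschitz near $f(\bar x)$ and $\nabla h\in\mathcal G$ almost everywhere.

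Let $x$ be near $\bar x$, let $z^*\in K$, and let $w^*\in\hat\partial h_{z^*}(f(x))$. The derivative of $h_{z^*}$ lies in $K$ almost everywhere, so $\|w^*\|\le1$. Hence $A^*w^*$ is a $\beta$-subgradient of $g_{z^*}$ at $x$. By (A), it lies within $2\beta$ of an element of

$$\partial g(u)\subset\partial f(u)\subset A^*K+\beta\mathbb B^*$$

for some $u$ near $x$. Applying $S^*$ gives $w^*\in K+3\kappa\beta\mathbb B^*$. As $f=A\Psi$ is open near $\bar x$, we conclude that $\partial h\subset K+\varepsilon_0\mathbb B^*$ near $f(\bar x)$. By Lemma 4.1 and (D), $h$ is affine there. This proves (4.5). In particular, $U_0$ contains all points where $\varphi$ is differentiable.

*Step 2: the two sides of a simple kink.* Suppose that $\partial\varphi(\bar x)$ is a nondegenerate segment parallel to a unit vector $\nu$. Put $H:=\nu^\perp$ and $H^\pm:=\{v:\pm\langle\nu,v\rangle\ge0\}$. By (4.4), the directional derivative $f'(\bar x;\cdot)$ agrees on $H^\pm$ with linear operators $A^\pm$, and these coincide on $H$.

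We use [16, Theorem 24.6]: if $x_k\to\bar x$ from a direction $v$, then the subgradients of a finite convex function at $x_k$ cluster in the face of its subdifferential at $\bar x$ exposed by $v$. It follows that $A^\pm\in\mathcal Jf(\bar x)$, so these operators are surjective. It also follows that $\omega(x)\to0$ as $x\to\bar x$ within either of the cones

$$\pm\langle\nu,x-\bar x\rangle>\tau\|x-\bar x\|,\qquad 0<\tau<1.$$

By Step 1, the parts of these cones near $\bar x$ lie in $U_0$. They carry constant pairs $(T^\pm,c^\pm)$, which do not depend on $\tau$. Since $g$ is Lipschitz, $g'(\bar x;v)=T^\pm A^\pm v$ for all $v\in H^\pm$.

We now argue as in the Hadamard jump condition; cf. [2]. The two formulas agree on $H$, so the orthogonal operator $R:=(T^-)^{-1}T^+$ fixes the subspace $L:=A^\pm H$ pointwise. This subspace has codimension at most one. Hence either $R=I$, or $L$ is a hyperplane and $R$ is the reflection in it.

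The second case is excluded by (a). Under (b), metric regularity makes both $f'(\bar x;\cdot)$ and $g'(\bar x;\cdot)$ surjective. In the second case $A^+H^+$ and $A^-H^-$ would then be the two opposite half-spaces bounded by $L$. The reflection $R$ maps the first onto the second, so the range of $g'(\bar x;\cdot)$ would be the half-space $T^-A^-H^-$, a contradiction. Thus $T^+=T^-$, and $c^+=c^-$ by continuity at $\bar x$.

*Step 3: simple kinks belong to $U_0$.* Keep $\bar x$ and $\nu$ from Step 2, and take $\eta$ from Step 1 for a compact neighborhood of $\bar x$. Inside this neighborhood choose a ball $O$ about $\bar x$ on which $\partial\varphi(x)\subset\partial\varphi(\bar x)+\frac\eta8\mathbb B^*$.

At any $x\in O\setminus U_0$ there are two subgradients of $\varphi$ at distance at least $\eta$. Their difference has a component of norm at most $\eta/4$ in $H$. Hence the slope of $\varphi$ in the direction $\nu$ jumps at $x$ by at least $\eta/2$. By convexity, every line parallel to $\nu$ meets $O\setminus U_0$ in finitely many points.

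The set $\Sigma:=\{x:\dim\partial\varphi(x)\ge2\}$ has zero $(n-1)$-dimensional Hausdorff measure [1]. Therefore almost every line parallel to $\nu$ misses it. At each point of $O\setminus U_0$ on such a line, $\partial\varphi$ is a segment that is not orthogonal to $\nu$. By Step 2, the pair $(T,c)$ is the same on both sides of that point. Thus one pair serves along the whole intersection of the line with $O$. For lines passing close to $\bar x$ this pair is $(T^-,c^-)$. By continuity, $g=T^-f+c^-$ near $\bar x$.

We have shown that the relatively closed set $U\setminus U_0$ lies in $\Sigma$. A closed set of zero $(n-1)$-dimensional measure does not disconnect a domain. Hence $U_0$ is connected and dense, and the theorem follows. $\square$

When the cone is solid, every reflection produces a counterexample, even among convex mappings with equal subdifferentials.

**Theorem 4.4** (folding along a convex kink). *Let $\dim Z<\infty$ and $\operatorname{int}\Theta\neq\emptyset$, and let $\mathcal G$ contain a reflection. Then there are piecewise linear $\Theta$-convex mappings $f,g\colon Z\to Z$ of full rank with $\partial f=\partial g$ everywhere, such that $f$ is a homeomorphism and $g$ is not injective. On some two-point set, a Pareto minimizer of $f$ is not even a weak minimizer of $g$.*

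*Proof.* Write the reflection as $Rz=z-2\langle\nu,z\rangle a$ with $\langle\nu,a\rangle=1$. Since $R\Theta=\Theta$, there is $e\in\operatorname{int}\Theta$ with $Re=e$, that is, $\langle\nu,e\rangle=0$. After scaling $e$ we have $e\pm2a\in\Theta$. With $t_+:=\max\{t,0\}$, put

$$f(z):=z+\langle\nu,z\rangle_+\,e,\qquad g(z):=z+\langle\nu,z\rangle_+\,(e-2a).$$

Both mappings are $\Theta$-convex, and $f$ has the inverse $z\mapsto z-\langle\nu,z\rangle_+e$. Moreover, $g=f$ where $\langle\nu,z\rangle\le0$, and $g=Rf$ where $\langle\nu,z\rangle\ge0$. Hence both have full rank, and $\partial f=\partial g$ off the hyperplane $\ker\nu$. On this hyperplane,

$$\partial f_{z^*}=z^*+[0,\langle z^*,e\rangle]\,\nu,\qquad\partial g_{z^*}=z^*+[0,\langle z^*,e-2a\rangle]\,\nu.$$

Split $K$ into the orbits $\{z^*,R^*z^*\}$, labeled so that $b:=-2\langle z^*,a\rangle\ge0$. Then $R^*z^*=z^*+b\nu$, and $l:=\langle z^*,e\rangle\ge b$. Such an orbit contributes $z^*+([0,l]\cup[b,b+l])\nu$ to $\partial f$ and $z^*+([0,b+l]\cup[b,l])\nu$ to $\partial g$. Both sets equal $z^*+[0,b+l]\nu$, so $\partial f=\partial g$ everywhere.

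Finally, let $f(z_1)=-a$ and $f(z_2)=a+se$. Then $g(z_2)-g(z_1)=se$, and $s=0$ shows that $g$ is not injective. Since $Ra=-a$ and $\Theta$ is pointed, $a\notin\Theta$. For small $s>0$ we thus have $f(z_2)-f(z_1)\notin\Theta$, while $g(z_2)-g(z_1)\in\operatorname{int}\Theta$. This proves the last assertion for the point $z_2$ of $\{z_1,z_2\}$. $\square$

**Remark 4.5** (standard ordering cones). Each space in the following table is reduced, so its submersions are determined. The last two columns come from Theorems 4.2–4.4.

| Cone and norm | Stable determination | All full-rank convex mappings determined |
|---|---|---|
| $\mathbb R^m_+$, $m\ge2$, $\ell^p$ norm, $1\le p<\infty$ | yes | no |
| Lorentz cone in Euclidean $\mathbb R^m$, $m\ge3$ | no | no |
| Positive semidefinite $k\times k$ matrices, $k\ge3$, Frobenius norm | no | yes |

In the first case $\mathcal G$ consists of the coordinate permutations, and transpositions are reflections. In the second case $\mathcal G$ contains $O(m-1)$. In the third case $\mathcal G$ contains all orthogonal conjugations and is therefore infinite.

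To see that the third group has no reflection $R$, note that $R^*$ would permute the matrices $xx^{\mathsf T}$, $\|x\|=1$, which generate the extreme rays. For a dense set of unit vectors $x$, the difference $R^*(xx^{\mathsf T})-xx^{\mathsf T}=yy^{\mathsf T}-xx^{\mathsf T}$ would be a nonzero multiple of one fixed matrix. That matrix would have rank two and contain all these $x$ in its range, which is impossible for $k\ge3$.

## 5. Determination in infinite-dimensional image spaces

In this section the norms of $Z$ and $Z^*$ are Fréchet differentiable away from the origin. Examples are Hilbert spaces and the spaces $L^p$, $1<p<\infty$. The normal cone $\Theta$ may have empty interior.

Under this assumption $Z$ is reflexive and both norms are strictly convex. For a unit vector $z^*$, let $j(z^*)\in Z$ be the derivative of the dual norm at $z^*$. By Šmulyan's lemma [8, Theorem I.1.4], $j$ is norm continuous and the following hold.

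**(E)** If $d_k\in\mathbb B$ and $\langle z^*,d_k\rangle\to1$, then $d_k\to j(z^*)$.

**(F)** If unit vectors of $Z^*$ converge weakly to a unit vector, then they converge in norm.

**Theorem 5.1** (determination by normal or mixed subdifferentials). *Let the norms of $Z$ and $Z^*$ be Fréchet smooth, and let $\Theta$ be normal. Let $f\colon U\to Z$ be a $C^1$ submersion on a domain of an Asplund space, and let $g\colon U\to Z$ be continuous. Then the following are equivalent:*

(a) *$\partial_Ng=\partial f$ on $U$;*

(b) *$\partial_Mg=\partial f$ on $U$;*

(c) *$g=Tf+c$ for some $T\in\mathcal G$ and $c\in Z$.*

*Proof.* By (1.3), (c) implies (a) and (b). For the converse we use Lemma 2.2 and the gluing argument of Theorem 3.4. It then suffices to consider a Lipschitz mapping $h\colon B(\bar z,2r)\to Z$ with $\partial_Nh\equiv K$ or $\partial_Mh\equiv K$, and to prove that it is a symmetry plus a constant on $B:=B(\bar z,r)$. In both cases $\partial h_{z^*}\subset K$ for all $z^*\in K$.

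*Step 1: lifting of segments.* We claim that, for $z\in B$, $z^*\in K$ and $w^*\in\partial h_{z^*}(z)$,

$$h(z-tj(w^*))=h(z)-tj(z^*)\quad\text{for }0<t\le r. \tag{5.1}$$

By (F), limiting subgradients of $h_{z^*}$ are norm limits of Fréchet subgradients at nearby points. We may therefore assume that $w^*\in\hat\partial h_{z^*}(z)$.

Fix $t$ and $u^*\in\Theta^+$, and put $z_s^*:=z^*+su^*$ for small $s>0$. By (C) there are $d_s\in\mathbb B$ such that the bounded vectors $v_s:=(h(z)-h(z-td_s))/t$ satisfy

$$\langle z_s^*,v_s\rangle\ge\|z_s^*\|-s^2. \tag{5.2}$$

Since $h_{z^*}$ is $1$-Lipschitz, $\langle z^*,v_s\rangle\le1$. Hence $\langle z^*,v_s\rangle\to1$ as $s\downarrow0$. For $0<\tau\le t$ we have

$$t\langle z^*,v_s\rangle-(t-\tau)\le h_{z^*}(z)-h_{z^*}(z-\tau d_s)\le\tau\langle w^*,d_s\rangle+o(\tau),$$

with the remainder uniform in $s$. Letting first $s\downarrow0$ and then $\tau\downarrow0$ gives $\langle w^*,d_s\rangle\to1$. By (E), $d_s\to j(w^*)$. Thus $v_s$ converges to $v:=(h(z)-h(z-tj(w^*)))/t$, and $\langle z^*,v\rangle=1$.

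From $\langle z_s^*,v\rangle\le\|z_s^*\|$ and (5.2) we obtain

$$\langle u^*,v\rangle\le\frac{\|z^*+su^*\|-1}{s}\le\langle u^*,v_s\rangle+s.$$

In the limit, $\langle u^*,v\rangle=\langle u^*,j(z^*)\rangle$. As $u^*\in\Theta^+$ was arbitrary, (5.1) follows.

*Step 2: reduction to the mixed subdifferential.* Suppose that $\partial_Nh\equiv K$, and let $z\in B$ and $w^*\in K$. By Lemma 2.1 there are $z_k\to z$ and $w_k^*\in\hat\partial h_{z_k^*}(z_k)$ such that $w_k^*\to w^*$ and $z_k^*\to z^*\in K$ weakly. Choose $y_k^*\in\partial h_{z^*}(z_k)$. Testing the subgradient $w_k^*$ along the segment that (5.1) provides for $y_k^*$ gives

$$\langle w_k^*,j(y_k^*)\rangle\ge\langle z_k^*,j(z^*)\rangle\to1.$$

Pass to a subsequence along which $y_k^*\to y^*$ weakly. Each $y_k^*$ is a norm limit of Fréchet subgradients, so $y^*\in\partial h_{z^*}(z)\subset K$. By (F) the convergence is in norm, and therefore $\langle w^*,j(y^*)\rangle\ge1$. Since $\|w^*\|=1$ and the norm of $Z$ is smooth, $w^*=y^*\in\partial_Mh(z)$. Thus $\partial_Mh\equiv K$ on $B$ in both cases.

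*Step 3: affinity.* By Lemma 2.1(b) and (5.1), for every $z\in B$ and $d\in j(K)$ the mapping $h$ is affine on $[z-rd,z]$. Consequently it is affine on every segment in $B$ parallel to $d$. Its derivative in the direction $d$ is the unit vector

$$D_d(z):=(h(z)-h(z-rd))/r,$$

which depends continuously on $z$.

Let $d'\in j(K)$. For small fixed $t>0$, the mapping

$$s\mapsto D_d(z+sd')=\big(h(z+sd')-h(z+sd'-td)\big)/t$$

is affine near $s=0$ and takes values in the unit sphere. By strict convexity it is constant. So $D_d$ is constant along all segments in $B$ with directions in $j(K)$.

The span $E$ of $j(K)$ is dense in $Z$. Indeed, write a functional that vanishes on $E$ as $a^*-b^*$ with $a^*,b^*\in\Theta^+$. The dual norm has zero derivative along $[a^*,b^*]$ at all nonzero points of this segment, so $a^*=b^*$ by strict convexity.

Two points of $B$ whose difference is $\sum_i\alpha_id_i$, with $d_i\in j(K)$, can be joined in $B$ by a polygonal path whose steps are small fractions of the vectors $\alpha_id_i$. By density and continuity, each $D_d$ is therefore constant on $B$. The increment of $h$ between two such points equals $\sum_i\alpha_iD_{d_i}$. As $h$ is Lipschitz, this defines a bounded linear operator on $E$, and its extension $T$ satisfies $h(z)=Tz+c$ on $B$.

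Now $T^*K=K$, so $T^*$ is surjective and preserves the norm on $\Theta^+$. If $T^*a^*=T^*b^*$ with $a^*,b^*\in\Theta^+$, then the norm is constant on $[a^*,b^*]$, and so $a^*=b^*$. Thus $T^*$ is bijective and $T\in\mathcal G$. $\square$

**Remark 5.2** (inclusion versus equality). In contrast to Theorem 3.4, equality cannot be replaced by inclusion in Theorem 5.1. Let $Z=\ell^2$ with its usual cone, and put

$$h(z):=(\min\{z_1,z_2\},z_3,z_4,\dots).$$

For $z^*\ge0$, every Fréchet subgradient of $h_{z^*}$ equals $(z_1^*,0,z_2^*,z_3^*,\dots)$ or $(0,z_1^*,z_2^*,z_3^*,\dots)$. By Lemma 2.1, $\partial_Nh(z)\subset K$ for all $z$, although $h$ is not affine.

## References

[1] *G. Alberti, L. Ambrosio, P. Cannarsa*: On the singularities of convex functions. Manuscripta Math. 76 (1992), 421–435.

[2] *J. M. Ball, R. D. James*: Fine phase mixtures as minimizers of energy. Arch. Ration. Mech. Anal. 100 (1987), 13–52.

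[3] *T. Q. Bao, B. S. Mordukhovich*: Variational principles for set-valued mappings with applications to multiobjective optimization. Control Cybern. 36 (2007), 531–562.

[4] *T. Q. Bao, B. S. Mordukhovich*: Existence of minimizers and necessary conditions in set-valued optimization with equilibrium constraints. Appl. Math. 52 (2007), 453–472.

[5] *V. N. Berestovskii, L. Guijarro*: A metric characterization of Riemannian submersions. Ann. Global Anal. Geom. 18 (2000), 577–588.

[6] *P. Cannarsa, C. Sinestrari*: Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control. Birkhäuser, Boston, 2004.

[7] *B. Dacorogna, P. Marcellini, E. Paolini*: Lipschitz-continuous local isometric immersions: rigid maps and origami. J. Math. Pures Appl. 90 (2008), 66–81.

[8] *R. Deville, G. Godefroy, V. Zizler*: Smoothness and Renormings in Banach Spaces. Longman, Harlow, 1993.

[9] *F. John*: Rotation and strain. Comm. Pure Appl. Math. 14 (1961), 391–413.

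[10] *M. Lassonde*: Upper semismooth functions and the subdifferential determination property. arXiv:1703.03069 (2017).

[11] *B. S. Mordukhovich*: Variational Analysis and Generalized Differentiation. I. Basic Theory. Springer, Berlin, 2006.

[12] *B. S. Mordukhovich, O. Nguyen*: Subdifferential calculus for ordered set-valued mappings between infinite-dimensional spaces. arXiv:2410.11362 (2024).

[13] *J.-J. Moreau*: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France 93 (1965), 273–299.

[14] *R. A. Poliquin*: Integration of subdifferentials of nonconvex functions. Nonlinear Anal. 17 (1991), 385–398.

[15] *Yu. G. Reshetnyak*: Liouville's theorem on conformal mappings for minimal regularity assumptions. Siberian Math. J. 8 (1967), 631–634.

[16] *R. T. Rockafellar*: Convex Analysis. Princeton University Press, Princeton, 1970.

[17] *R. T. Rockafellar*: On the maximal monotonicity of subdifferential mappings. Pacific J. Math. 33 (1970), 209–216.

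[18] *R. T. Rockafellar, R. J.-B. Wets*: Variational Analysis. Springer, Berlin, 1998.

[19] *L. Thibault, D. Zagrodny*: Integration of subdifferentials of lower semicontinuous functions on Banach spaces. J. Math. Anal. Appl. 189 (1995), 33–58.
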